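\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=22truemm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\inte}{int}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Sharp Threshold for Cycling in the Kanoh--Yoshise Extension\\
of Chubanov's Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kanoh and Yoshise extended Roos's version of Chubanov's method to symmetric
cones. Their method has a cut parameter $\xi\in(0,1)$, and we ask for which
$\xi$ its rescaling must come to an end on a strictly feasible problem. For
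$r\ge3$, let $\xi_r\sim2^{-r}$ be the root in $(0,1)$ of $(1+\xi)^r=2^r\xi$.
We show that (i) on a simple cone of rank $r\ge3$, all sequences of
admissible rescalings are finite if and only if $\xi\le\xi_r$; (ii) for
simple cones of sufficiently large rank and $\xi\le1/2$, the same threshold
decides whether the algorithm itself can cycle, with any of its three basic
procedures; and (iii) for every $\xi$, the algorithm can cycle on products of
sufficiently many second-order cones. For $\xi=1/4$, the value used in the
original experiments, we give an explicit instance with three equations on
which the algorithm returns a false certificate. We then give a two-sided
rescaling and a basic procedure that are correct for every $\xi$. For fixed
$\xi$, they need $\mathcal O(r\log(1/\varepsilon))$ rescalings and
$\mathcal O(r)$ projections per rescaling on any symmetric cone of rank $r$.
\end{abstract}

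\section{Introduction}

Let $\K$ be a symmetric cone of rank $r$ and let $L$ be a linear subspace,
usually given as the kernel of an operator. Exactly one of the problems
\[
{\rm P}(L)\quad\mbox{find } x\in L\cap\inte\K,
\qquad\qquad
{\rm D}(L)\quad\mbox{find } y\in L^\perp\cap\K,\ y\ne0
\]
has a solution. We call $L$ \emph{feasible} if ${\rm P}(L)$ does. A solution
of ${\rm P}(L)$ is \emph{$\varepsilon$-feasible} if all its eigenvalues lie in
$[\varepsilon,1]$.

For the nonnegative orthant, Chubanov \cite{Chubanov} solved ${\rm P}(L)$ by
alternating two steps. A basic procedure solves one of the two problems or
finds a cut, that is, a coordinate that is at most $\xi=1/2$ on every solution
in the unit cube. The main algorithm then stretches this coordinate by $1/\xi$.
Solutions stay in the cube while the product of their coordinates grows, so
the process ends. Roos \cite{Roos} gave a sharper criterion for cuts.

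The method was carried over to second-order cones by Kitahara and Tsuchiya
\cite{KT}, and to symmetric cones by Pe\~na and Soheili \cite{PS} and
Louren\c{c}o et al.\ \cite{LKMT}; see also \cite{Chubanov25}. In \cite{PS},
the cube is replaced by a Euclidean ball, and a direction is stretched by $2$
once it is known to be thin by the factor $1/(4r)$. In \cite{LKMT}, the cube
is replaced by bounds on the traces of the blocks.

Kanoh and Yoshise \cite{KY} proposed the most direct extension. They bound the
largest eigenvalue by $1$, apply Roos's criterion to eigenvalues, and stretch
by the full factor $1/\xi$, where $\xi\in(0,1)$ is arbitrary. Their method
performed well in experiments with $\xi=1/4$, and it is the inner procedure of
the post-processing algorithm in \cite{KYpost}. They left the choice of $\xi$
for further study, as a matter of efficiency.

In this paper we ask for which $\xi$ the rescaling has to terminate at all.
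According to \cite{KY} it terminates for every $\xi$, but that analysis assumes
that rescaled solutions still have largest eigenvalue at most $1$, which fails
outside the orthant. For $r\ge3$, let $\xi_r$ be the unique root in $(0,1)$ of
\begin{equation}\label{eq:xir}
(1+\xi)^r=2^r\xi .
\end{equation}
For example, $\xi_3=\sqrt5-2\approx0.236$, $\xi_4\approx0.087$ and
$\xi_{50}\approx8.9\cdot10^{-16}$. We prove the following, all in exact
arithmetic.
\begin{itemize}
\item If $\xi\le\xi_r$, every sequence of rescalings of a feasible instance is
finite. If $\K$ is simple and $\xi>\xi_r$, some such sequence is infinite and
periodic (Theorem \ref{thm:threshold}).
\item The basic procedures of \cite{KY} do not avoid these sequences. If $\xi$
is bounded away from $1$ and $\K$ is simple of sufficiently large rank, the
algorithm cycles on some feasible instance exactly when $\xi>\xi_r$. For every
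$\xi$, it also cycles on some instance over a product of sufficiently many
second-order cones (Theorem \ref{thm:main}).
\item For $\xi=1/4$, the algorithm cycles on an explicit instance over
$\Sy^3_+\times\R^{12}_+$. The instance has a $10^{-4}$-feasible solution, yet
for every $\varepsilon$ the algorithm reports that no $\varepsilon$-feasible
solution exists (Proposition \ref{prop:example}).
\item If the rescaling also contracts along the negative part of the vector
that certifies the cut, the method is correct for every $\xi$. With a different
basic procedure it attains, for fixed $\xi$, the orders of the iteration bounds
stated in \cite{KY} (Theorem \ref{thm:repair}).
\end{itemize}
In particular, Propositions 5.1, 6.6 and B.1 of \cite{KY} are false as stated.
All numbers refer to the version revised in April 2023. We know of no earlier
counterexample or correction. Our examples do not concern the orthant or the
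methods of \cite{KT,LKMT,PS}.

Section \ref{sec:prelim} fixes the notation and recalls the method. Section
\ref{sec:threshold} treats arbitrary cuts, and section \ref{sec:cycling} treats
the cuts that the basic procedures return. Section \ref{sec:repair} gives the
modified method, and section \ref{sec:conclusion} concludes.

\section{Euclidean Jordan algebras and the method of Kanoh and Yoshise}
\label{sec:prelim}

\subsection{Notation}

We use standard facts from \cite{FK}. The cone $\K$ is the cone of squares of a
Euclidean Jordan algebra $\E$ with identity $e$ and inner product
$\ip xy=\tr(x\circ y)$. It is a product of $p$ simple cones of ranks
$r_1,\dots,r_p$, and $r_{\max}=\max_\ell r_\ell$. Each $x\in\E$ has a spectral
decomposition $x=\sum_{i=1}^r\lambda_ic_i$. We put
\[
x^\pm=\sum_i\max\{\pm\lambda_i,0\}\,c_i,\qquad
\|x\|_J=\ip xx^{1/2},\qquad \|x\|_\infty=\max_i|\lambda_i| ,
\]
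and write $x\succeq y$ for $x-y\in\K$. The orthogonal projection onto $L$ is
$P_L$. For $h\in\inte\K$, the quadratic representation $Q_{h^{1/2}}$ is
self-adjoint, maps $\K$ onto $\K$, and satisfies
\begin{equation}\label{eq:Q}
\tr Q_{h^{1/2}}x=\ip hx,\qquad \det Q_{h^{1/2}}x=\det h\,\det x .
\end{equation}
In the algebra $\Sy^n$ of real symmetric matrices, it is the map
$X\mapsto h^{1/2}Xh^{1/2}$.

\subsection{Cuts and rescalings}

For $v=\sum_i\lambda_ic_i\notin\K$, define
\[
\nu(v)=\tr v^-,\qquad \theta(v)=\frac{\nu(v)}\xi,\qquad
c(v)=\sum_{i:\,\lambda_i\ge\theta(v)}c_i,\qquad w(v)=\frac{v^-}{\nu(v)} .
\]
We call $v$ a \emph{cut for $L$} if $v\in L^\perp$ and $c(v)\neq0$. This is the
criterion of \cite[section 4.2]{KY}, after replacing $v$ by $-v$ if necessary.
The corresponding \emph{rescaling} replaces $L$ by $R_vL$, where
\[
R_v=Q_{h^{1/2}},\qquad h=e+(\xi^{-1}-1)\,c(v).
\]

There are three basic procedures in \cite{KY}: the von Neumann, modified von
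Neumann and smooth perceptron schemes. Each generates points $y\in\K$ of trace
one. It stops when $P_Ly$ solves ${\rm P}(L)$, or when $y-P_Ly$ solves
${\rm D}(L)$ or gives a cut. We need to know only the first point. In the two
von Neumann schemes it is $e/r$. In the smooth perceptron scheme it is the
point of $\{y\in\K:\tr y=1\}$ nearest to $(e-\frac12P_Le)/r$.

The main algorithm rescales after each cut. Let $G$ be the composition of the
rescalings so far. Algorithms 2 and 6 of \cite{KY} report that there is no
$\varepsilon$-feasible solution when, for some block $\ell$,
\begin{equation}\label{eq:tests}
\bigl(\det (Ge)_\ell\bigr)^{1/r_\ell}\ge1/\varepsilon
\qquad\mbox{or}\qquad
\tr (Ge)_\ell/r_\ell\ge1/\varepsilon ,
\end{equation}
respectively. Indeed, by \eqref{eq:Q} their counters satisfy
$\det(Ge)_\ell=\xi^{-{\rm num}_\ell}$ and
$\tr(Ge)_\ell=r_\ell+(\xi^{-1}-1)m_\ell$. By the inequality of arithmetic and
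geometric means, the second test is met no later than the first.

The proofs of both tests use $\|Gx\|_\infty\le1$ for solutions $x$ with
$\|x\|_\infty\le1$. Proposition 3.5 of \cite{KY} gives an inclusion in the
opposite direction. To see the difficulty, take $v=\diag(1,-\xi)$ and
$x=yy^\top$ with $y=(\sqrt\xi,1)^\top/\sqrt{1+\xi}$. Then $\ip vx=0$ and
$\|x\|_\infty=1$, but $\|R_vx\|_\infty=2/(1+\xi)$.

\section{The threshold for arbitrary cuts}\label{sec:threshold}

\subsection{Outline of the argument}

A rescaling multiplies the determinant of a solution by at least $1/\xi$. We
show that it multiplies the trace by at most $2/(1+\xi)$, and then that this
loss can recur at every step. Put
\[
\gamma_r(\xi)=\frac{(1+\xi)^r}{2^r\xi},\qquad
\sigma_r(\xi)=\sum_{i=1}^{r-1}\xi^{i/r}.
\]
With $t=\xi^{1/r}$ we have $1+\xi-2t=(1-t)(1-\sigma_r(\xi))$, so $\gamma_r-1$
and $1-\sigma_r$ have the same sign. Since $\sigma_r(\xi)$ increases with $\xi$
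and with $r$, the root $\xi_r$ of \eqref{eq:xir} is unique and decreases with
$r$. Also $\xi_r^{1/r}\le\xi_3^{1/3}<1$, so $r\xi_r\to0$ and
$2^r\xi_r=(1+\xi_r)^r\to1$.

The equation $\sigma_r(\xi)=1$ says that $\xi^{-1/r}$ is the growth rate of the
Fibonacci recurrence of order $r-1$. The recurrence has a simple origin. A
diagonal entry of a rank-one matrix can be cut when it is $\xi$ times the sum
of the other diagonal entries, and the rescaling then replaces it by that sum.
Our examples treat the diagonal entries in cyclic order.

\subsection{Finite termination for small $\xi$}

\begin{lemma}\label{lem:cut}
Let $v$ be a cut for $L$, and put $c=c(v)$, $w=w(v)$ and $q=\tr c$. Then
$1\le q\le r-1$, and every $x\in L\cap\K$ satisfies $\ip cx\le\xi\ip wx$ and
\begin{equation}\label{eq:trace}
\tr R_vx\le\frac2{1+\xi}\tr x-\frac{1-\xi}{1+\xi}(r-q-1)\lambda_{\min}(x).
\end{equation}
\end{lemma}
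\begin{proof}
Since $\ip vx=0$, we have
$\theta(v)\ip cx\le\ip{v^+}x=\ip{v^-}x=\xi\theta(v)\ip wx$. The element
$e-c-w$ lies in $\K$ and has trace $r-q-1$. Hence
\[
(1+\xi^{-1})\ip cx\le\ip{c+w}x\le\tr x-(r-q-1)\lambda_{\min}(x).
\]
Substituting this into $\tr R_vx=\tr x+(\xi^{-1}-1)\ip cx$ gives
\eqref{eq:trace}.
\end{proof}

As in \cite[Proposition 3]{PS}, we weigh the growth of the determinant against
that of a norm. We use $\Phi(x)=\det x/(\tr x/r)^r\in(0,1]$, a form of
Karmarkar's potential \cite{Karmarkar}.

\begin{proposition}\label{prop:finite}
Let $r\ge3$, $\xi\le\xi_r$ and $x^0\in L\cap\inte\K$. Then every sequence of
rescalings starting from $L$ is finite. If $\xi<\xi_r$, its length is at most
$\log(1/\Phi(x^0))/\log\gamma_r(\xi)$.
\end{proposition}
\begin{proof}
Let $x$ be the current image of $x^0$. By \eqref{eq:Q} and \eqref{eq:trace},
$\Phi(R_vx)\ge\gamma_r(\xi)\xi^{1-q}\Phi(x)$. This settles the case
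$\xi<\xi_r$.

If $\xi=\xi_r$, then $\Phi$ does not decrease, so
$\lambda_{\min}(x)/\tr x\ge r^{-r}\Phi(x)\ge\delta:=r^{-r}\Phi(x^0)$
throughout. A step with $q\ge2$ multiplies $\Phi$ by at least $1/\xi$. In a
step with $q=1$ we have $r-q-1\ge1$, so \eqref{eq:trace} gives a factor of at
least $(1-(1-\xi)\delta/2)^{-r}$. Both factors are constants greater than $1$.
\end{proof}

\subsection{Periodic sequences of cuts}\label{sec:shift}

Fix $N\ge3$, put $\tau=\xi^{-1/N}$, and let $f_0,\dots,f_{N-1}$ be the standard
basis of $\R^N$. Define a weighted cyclic shift $M$ and a vector $u$ by
\[
Mf_0=\xi^{-1/2}f_{N-1},\qquad Mf_i=f_{i-1}\ \ (i\ge1),\qquad
u=\sum_{i=0}^{N-1}\tau^{i/2}f_i .
\]
Then $Mu=\sqrt\tau\,u$. Let $T(X)=MXM^\top$, and let $S$ be the same map with
the weight $\xi^{-1/2}$ replaced by $1$. For a divisor $p$ of $N$, put
\[
\B_p=\{X\in\Sy^N: X_{ij}=0\mbox{ unless }i\equiv j\ ({\rm mod}\ p)\}.
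\]
Thus $\B_1=\Sy^N$, $\B_N\cong\R^N$, and $\B_p\cong(\Sy^2)^p$ if $N=2p$. Both
$S$ and $T$ preserve $\B_p$. Let $U_p\succeq0$ be the matrix in $\B_p$ obtained
from $uu^\top$ by setting the other entries to zero. Then $TU_p=\tau U_p$.

A \emph{shift algebra} is a product of algebras $\B_p$ with the same $N$. The
maps $S$ and $T$ act on each factor, and $\bar c$ denotes the element whose
components all equal $f_0f_0^\top$. The map $S$ is an automorphism of the
algebra, $S^N=I$ and $T^N=\xi^{-1}I$. We call an element $v\notin\K$ of a shift
algebra \emph{recurrent} if
\begin{enumerate}
\item[(a)] $c(v)=\bar c$, and $\theta(v)$ is not an eigenvalue of $v$;
\item[(b)] $\ip vx<0$ for some $x\in\K$ with $Tx=\tau x$.
\end{enumerate}

\begin{lemma}\label{lem:recurrent}
Let $v$ be recurrent and let $L(v)=\{x:\ip v{T^jx}=0,\ 0\le j<N\}$. Then $L(v)$
is feasible. For each $k\ge0$, the element $S^{-k}v$ is a cut for $S^{-k}L(v)$,
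and its rescaling maps this subspace onto $S^{-k-1}L(v)$.
\end{lemma}
\begin{proof}
The element $x^\circ=(U_N,\dots,U_N)$ satisfies $Tx^\circ=\tau x^\circ$ and has
its eigenvalues in $[1,\tau^{N-1}]$. Therefore
\[
\ip v{x^\circ}\ge\theta(v)-\nu(v)\tau^{N-1}=\theta(v)(1-1/\tau)>0 .
\]
With $x$ as in (b), some $x^*=x+tx^\circ$ with $t>0$ is orthogonal to $v$. It
is an eigenvector of $T$, so $x^*\in L(v)\cap\inte\K$.

Since $T^N=\xi^{-1}I$, we have $TL(v)=L(v)$. By (a), $R_v=S^{-1}T$. This proves
the claim for $k=0$, and applying the automorphism $S^{-k}$ proves it in general.
\end{proof}

We use two recurrent elements, which we call \emph{seeds}. Let $u'$ be obtained
from $u$ by keeping the coordinates in a set not containing $0$ and setting the
others to zero. Put $\sigma=\xi\|u'\|^2$. If $\sigma>1$, choose
$1<\kappa<\min\{\sigma,2\}$ and set
\[
\hat v=\kappa f_0f_0^\top-\xi\,u'u'^\top/\|u'\|^2 .
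\]
Then $\theta(\hat v)=1$, $c(\hat v)=f_0f_0^\top$ and
$\ip{\hat v}{uu^\top}=\kappa-\sigma<0$. So $\hat v$ is recurrent in any $\B_p$
that contains it, with $x=U_p$ in (b).
\begin{itemize}
\item Keeping $1,\dots,N-1$ gives $\sigma=\sigma_N(\xi)$. This is a seed in
$\Sy^N$ whenever $\xi>\xi_N$.
\item For $N=2p\ge4$, keeping $p-1$ and $2p-1$ gives
$\sigma=\xi^{1/(2p)}(1+\sqrt\xi)$. For each $\xi$, this is a seed in
$\B_p\cong(\Sy^2)^p$ when $p$ is large.
\end{itemize}

Examples pass to larger algebras. Say that $\E$ \emph{contains} $\E'$ if $\E'$
is a subalgebra whose primitive idempotents are primitive in $\E$. Let $e'$ be
the identity of $\E'$, and associate with $L'\subseteq\E'$ the subspace
\begin{equation}\label{eq:embed}
L=L'+\R(e-e').
\end{equation}
If $L'$ is feasible, so is $L$, and $e-P_Le=e'-P_{L'}e'$. A cut for $L'$ is a
cut for $L$, with additional zero eigenvalues. Its rescaling acts on $\E'$ as
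before and fixes $e-e'$.

A simple algebra of rank $r\ge3$ consists of the Hermitian matrices over a real
division algebra \cite[Chapter V]{FK}. It therefore contains $\Sy^r$, and hence
every shift algebra of rank at most $r$. The algebra of a second-order cone of
dimension at least $3$ contains $\Sy^2$.

\begin{theorem}\label{thm:threshold}
Let $\K$ be simple of rank $r\ge3$. All sequences of rescalings of all feasible
instances are finite if and only if $\xi\le\xi_r$.
\end{theorem}
\begin{proof}
For $\xi\le\xi_r$, use Proposition \ref{prop:finite}. For $\xi>\xi_r$, apply
Lemma \ref{lem:recurrent} to the seed in $\Sy^r$ and use \eqref{eq:embed}.
\end{proof}

\section{Cycling of the main algorithm}\label{sec:cycling}

\subsection{A criterion for cycling}

Theorem \ref{thm:threshold} does not yet show that the algorithm fails, because
a basic procedure might find a solution or another cut. We now force its
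choice. Call $v=e-P_Le$ an \emph{immediate cut} for $L$ if it is a cut,
$\lambda_{\max}(v)>1$, $\nu(v)<1$, and $\theta(v)$ is not an eigenvalue of $v$.
Call a feasible $L$ a \emph{cycling instance} if, in the sequence
\[
L_0=L,\qquad v_k=e-P_{L_k}e,\qquad L_{k+1}=R_{v_k}L_k ,
\]
every $v_k$ is an immediate cut and the subspaces $L_k$ are periodic. The
construction \eqref{eq:embed} preserves cycling instances.

\begin{proposition}\label{prop:false}
Let $L$ be a cycling instance, and use any of the three basic procedures.
\begin{enumerate}
\item[(i)] Without the tests \eqref{eq:tests}, the main algorithm generates
$L_0,L_1,\dots$ and never stops.
\item[(ii)] With either test and any $\varepsilon\in(0,1)$, it reports that
there is no $\varepsilon$-feasible solution.
\item[(iii)] For each sufficiently small $\varepsilon$, it makes this report,
and the report is false, on a neighborhood of $L$ among the subspaces of the
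same dimension.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $v$ be an immediate cut for $L$ and put $z=P_Le=e-v$. Neither $z$ nor $v$
lies in $\K$, and $\tr v=\|v\|_J^2>0$. So the von Neumann schemes return the
cut $v/r$ at their first point.

For the smooth perceptron scheme, put $t=1+\tr z/(2r)$. Then $t\ge1$ because
$\tr z=\|z\|_J^2$. The point of trace one nearest to $(e-z/2)/r$ is
$y=(te-z/2)/r$. It lies in $\K$ because $\lambda_{\max}(z)\le1+\nu(v)<2$, so it
is the first point of the scheme. We have $P_Ly=(t-\frac12)z/r$ and
$y-P_Ly=tv/r$, and the outcome is the same. This proves (i).

Each rescaling multiplies $\det Ge$ by at least $1/\xi$. Hence the first test
is eventually met in some block, and the second is met no later. This proves (ii).

For (iii), take $x^*\in L\cap\inte\K$ and
$\varepsilon<\lambda_{\min}(x^*)/\lambda_{\max}(x^*)$. Every subspace near $L$
contains a point near $x^*$, and so has an $\varepsilon$-feasible solution.
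Having an immediate cut is an open condition on a subspace, and under this
condition $c(v)$ depends continuously on the subspace. Thus the finitely many
iterations in (ii) are repeated for all nearby subspaces, with the same ranks
of $c(v)$ in each block.
\end{proof}

For an element $v$ of a shift algebra, define
\[
\Gamma_j(v)=\ip{T^j(e-v)}v .
\]
These numbers are additive over the factors, and
$\Gamma_{j+N}=\Gamma_j/\xi$.

\begin{lemma}\label{lem:criterion}
Suppose that $v$ is recurrent, $\lambda_{\max}(v)>1$, $\nu(v)<1$, and
$\Gamma_j(v)=0$ for $N$ consecutive values of $j$. Then $L(v)$ is a cycling
instance.
\end{lemma}
\begin{proof}
The equations say that $e-v\in L(v)$. As $v\in L(v)^\perp$, we get
$v=e-P_{L(v)}e$. Since $S$ is orthogonal and fixes $e$, Lemma
\ref{lem:recurrent} gives $L_k=S^{-k}L(v)$ and $v_k=S^{-k}v$ by induction.
\end{proof}

\subsection{An explicit instance for $\xi=1/4$}

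Put
\[
a=\frac{13}{95},\qquad b=\frac{5\sqrt{22}}{76},\qquad
\alpha=(\alpha_0,\alpha_1,\alpha_2)=\Bigl(\frac{23}{20},\frac{92}{95},\frac45\Bigr).
\]
The variables are $X\in\Sy^3$ and $y^1,\dots,y^4\in\R^3$, with indices $0,1,2$.
Writing $\bar y=y^1+\dots+y^4$, let $L$ be defined by
\begin{align*}
X_{00}+aX_{11}-2bX_{12}+\alpha_0\bar y_0+\alpha_1\bar y_1+\alpha_2\bar y_2&=0,\\
X_{11}+aX_{22}-4bX_{02}+\alpha_0\bar y_1+\alpha_1\bar y_2+4\alpha_2\bar y_0&=0,\\
X_{22}+4aX_{00}-8bX_{01}+\alpha_0\bar y_2+4\alpha_1\bar y_0+4\alpha_2\bar y_1&=0.
\end{align*}

\begin{proposition}\label{prop:example}
For $\xi=1/4$, this $L$ is a cycling instance over $\Sy^3_+\times\R^{12}_+$,
and it has a $10^{-4}$-feasible solution. Consequently, every simple cone of
rank at least $15$ has a cycling instance for $\xi=1/4$.
\end{proposition}
\begin{proof}
Take $N=3$, so that $\tau=4^{1/3}$ and $T(y_0,y_1,y_2)=(y_1,y_2,4y_0)$ on
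diagonal matrices. Then $L=L(v)$ for
\[
v=(V,\alpha,\alpha,\alpha,\alpha),\qquad
V=\begin{pmatrix}1&0&0\\0&a&-b\\0&-b&0\end{pmatrix}.
\]
The eigenvalues of $V$ are $1$, $a+\nu$ and $-\nu$, where $\nu>0$ solves
$\nu^2+a\nu=b^2=275/2888$. Hence $0.247<\nu<0.248$ and $a+\nu<0.39$. So
$\theta(v)=4\nu$ lies strictly between $92/95$ and $1$, which gives (a).
Condition (b) holds with $x=(uu^\top,0,0,0,0)$, since
$\ip V{uu^\top}=1+a\tau-4b\in(-0.018,-0.017)$. Also
$\lambda_{\max}(v)=23/20$.

The maps $T$ and $T^2$ move the entry $(1,2)$ to other off-diagonal positions,
so $b$ contributes only to $\Gamma_0(V)$. We find
\begin{align*}
\Gamma_0(V)&=a(1-a)-2b^2=-\tfrac{2611}{36100}, &
\Gamma_0(\alpha)&=-\tfrac{69}{400}+\tfrac{276}{9025}+\tfrac4{25}
 =\tfrac14\cdot\tfrac{2611}{36100},\\
\Gamma_1(V)&=(1-a)+a=1, &
\Gamma_1(\alpha)&=\tfrac{69}{1900}+\tfrac{92}{475}-\tfrac{12}{25}=-\tfrac14,\\
\Gamma_2(V)&=1, &
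\Gamma_2(\alpha)&=\tfrac{23}{100}-\tfrac{276}{475}+\tfrac{48}{475}=-\tfrac14 .
\end{align*}
Thus $\Gamma_j(v)=0$ for $j=0,1,2$, and Lemma \ref{lem:criterion} applies.

Finally, $20<\ip v{x^\circ}<20.1$. The solution $x^*=x+tx^\circ$ in the proof
of Lemma \ref{lem:recurrent} therefore has $8\cdot10^{-4}<t<9\cdot10^{-4}$. Its
eigenvalues lie between $t$ and $\|u\|^2+t\tau^2<5.2$, so $x^*/5.2$ is
$10^{-4}$-feasible. The last claim follows from \eqref{eq:embed}.
\end{proof}

The last claim covers $\Sy^{50}_+$, the cone in the experiments of \cite{KY}.
By Proposition \ref{prop:false}(iii), false reports also occur for rational data.

\subsection{Instances for every $\xi$}

In the example, the scalar variables cancel the numbers $\Gamma_j$ of the
matrix block. This can be done for any seed.

\begin{lemma}\label{lem:register}
If $\B_p$ has a seed, then $\B_p\times(\R^N)^{n+1}$ has a cycling instance for
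some $n$. The number $n$ can be bounded in terms of $N$ and a positive lower
bound for $\xi(1-\xi)$.
\end{lemma}
\begin{proof}
Let $\Delta(v)\in\R^N$ have the entries $\Gamma_{j+1}(v)-\Gamma_j(v)$,
$0\le j<N$. As $\Gamma_N=\Gamma_0/\xi$, the equation $\Delta(v)=0$ forces all
$\Gamma_j(v)$ to vanish.

Let $\hat v$ be the seed, and let $C$ bound $\|\Delta(\theta\hat v)\|_1$ for
$1\le\theta\le2$. Put $\lambda=\sqrt{2C+5}>2$. In the algebra $\R^N$ we have
$\Gamma_0(\lambda f_0)=\lambda-\lambda^2$ and $\Gamma_j(\lambda f_0)=\lambda$
for $0<j<N$. So $\Delta(\lambda f_0)$ has first entry $\lambda^2$, and its
other entries are nonpositive. Set
\[
\eta=\frac\xi{n(1-\xi)},\qquad\theta=1+(C+2)\eta,\qquad
\delta=\Delta(\theta\hat v)+\Delta(\lambda f_0),\qquad
C'=C+\|\Delta(\lambda f_0)\|_1+1 .
\]
Choose $n$ so large that $\theta<\min\{2,1/\xi\}$ and $2C'^2\eta\le1-\xi$. Then
$\delta_0\ge C+5$, $\delta_j\le C$ for $j\ge1$, and $\|\delta\|_1\le C'-1$.

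For $\beta\in\R^N$ we have
$\Gamma_j(e+\beta)=-\tr T^j\beta-\ip{T^j\beta}\beta$. It follows that
\[
\Delta(e+\beta)=-(\xi^{-1}-1)\beta-\psi(\beta),\qquad
\psi_j(\beta)=\ip{(T^{j+1}-T^j)\beta}\beta .
\]
For $0\le j\le N$, the map $T^j$ is a cyclic shift with weights at most
$1/\xi$, so $\|\psi(\beta)\|_1\le2\|\beta\|_1^2/\xi$. The equation
$\delta+n\Delta(e+\beta)=0$ is equivalent to
\[
\beta=\eta\delta-\frac\xi{1-\xi}\psi(\beta).
\]
On the ball $\|\beta-\eta\delta\|_1\le\eta$ we have $\|\beta\|_1\le C'\eta<1$,
and the last term has norm at most $2C'^2\eta^2/(1-\xi)\le\eta$. Brouwer's
theorem gives a solution in this ball. It satisfies
\[
1+\beta_0\ge1+(C+4)\eta>\theta,\qquad
0<1+\beta_j\le1+(C+1)\eta<\theta\quad(j\ge1).
\]

Let $v=(\theta\hat v,\lambda f_0,e+\beta,\dots,e+\beta)$, with $n$ copies of
$e+\beta$. Then $\Delta(v)=0$, $\nu(v)=\xi\theta<1$ and $\lambda_{\max}(v)>2$.
The displayed inequalities give (a), and $x=(U_p,0,\dots,0)$ gives (b). So Lemma
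\ref{lem:criterion} applies. Since $\|\hat v\|_J\le3$, all constants are
bounded as stated.
\end{proof}

\subsection{Instances of the smallest possible rank}

To reach the threshold, we cannot add variables. Instead we cancel the
$\Gamma_j$ within the kernel of the seed.

\begin{lemma}\label{lem:tight}
There is $N_0\ge5$ such that $\Sy^N$ has a cycling instance whenever
$N\ge N_0$ and $\xi_N<\xi\le\xi_{N-1}$.
\end{lemma}
\begin{proof}
All estimates are for $N\to\infty$ and are uniform in $\xi$ and in the indices.
Put $\sigma=\sigma_N(\xi)>1$. Since $1<2^N\xi<3$ for large $N$,
\[
\tau=2+\mathcal O(1/N),\qquad
\sigma=\frac{1-\xi\tau}{\tau-1}=1+\mathcal O(1/N).
\]
Let $u'=u-f_0$ and $w=u'u'^\top/\|u'\|^2$, where $\|u'\|^2=\sigma/\xi$. Put
$\pi_j=w_{N-j,N-j}$ for $1\le j\le N$. Thus $\pi_j=\tau^{-j}/\sigma$ for $j<N$,
and $\pi_N=0$.

Let $W$ be the space of $B\in\Sy^N$ with $Bf_0=Bu=0$, and fix
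$0<\rho<\min\{\xi^2,\sigma-1\}$. With $Y=B-a\bar c$, where $B\in W$ and
$a\in\R$, associate
\begin{equation}\label{eq:ansatz}
\theta=1+\xi a-\rho,\qquad v=e-(1+\xi\theta)w-\xi Y .
\end{equation}
We look for a bounded $Y$ with
$\Gamma(v):=(\Gamma_1(v),\dots,\Gamma_N(v))=0$. In the space of such vectors,
let $\mathbf 1_k$ be the $k$-th unit vector and
$\chi_k=\mathbf 1_k+\dots+\mathbf 1_N$.

\medskip\noindent\emph{Step 1: linearization.}
Define a linear map $\Lambda$ by $\Lambda_j(Y)=\xi\ip{T^jY}{e-w}$,
$1\le j\le N$. From $M^jf_0=\xi^{-1/2}f_{N-j}$ we get
$\Lambda_j(\bar c)=1-\pi_j$. We claim that, if $\|Y\|_J=\mathcal O(1)$, then
\begin{equation}\label{eq:linear}
\bigl\|\Gamma(v)-\Lambda(Y+\bar c/\sigma)+2\cdot\mathbf 1_N\bigr\|_1
=\mathcal O(1/N).
\end{equation}
We have $\Gamma_j(v)=(1+\xi\theta)\ip{T^jw}v+\xi\ip{T^jY}v$. The second term
equals $\Lambda_j(Y)+\mathcal O(\xi)$, because $\|\xi T^jY\|_J\le\|Y\|_J$ and
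$\|v-(e-w)\|_J=\mathcal O(\xi)$. For $j<N$, the identity
$M^ju'=\tau^{j/2}(u-u_{N-j}f_{N-j})$ gives
\[
\tr T^jw=\tau^j(1-\pi_j)+\frac{\xi\tau^j}\sigma,\qquad
\ip{T^jw}w=\tau^j(1-\pi_j)^2,\qquad
\ip{T^jw}Y=\frac{B_{N-j,N-j}-a\xi\tau^j}\sigma .
\]
Using $\tau^j\pi_j=1/\sigma$, $\xi\tau^j\le1$ and $\theta=1+\mathcal O(\xi)$,
we obtain
\[
\ip{T^jw}v=\frac{\Lambda_j(\bar c)}\sigma
+\xi\tau^j\Bigl(\frac1\sigma-1\Bigr)+\mathcal O(\xi)\qquad(j<N).
\]
For $j=N$ we have $\ip{T^Nw}v=-\theta=\Lambda_N(\bar c)/\sigma-2+\mathcal O(1/N)$.
Since $\sum_{j=1}^{N-1}\xi\tau^j=\sigma$ and $N\xi=\mathcal O(1/N)$, summing
the errors proves \eqref{eq:linear}.

\medskip\noindent\emph{Step 2: an approximate right inverse of $\Lambda$.}
Write $\doteq$ for equality up to $\mathcal O(\sqrt\xi)$ in each entry. For
$1\le i\le N-2$, the vector $d_i=\sqrt\tau f_i-f_{i+1}$ is orthogonal to $f_0$
and $u$, so $wd_i=0$. Moreover,
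\[
\sqrt\xi\,M^jd_i=
\begin{cases}
\mbox{a vector of norm }\mathcal O(\sqrt\xi), & j\le i,\\
\sqrt\tau f_{N-1}-\sqrt\xi f_0, & j=i+1,\\
d_{N+i-j}, & i+2\le j\le N.
\end{cases}
\]
Put $A=\tau(1-\pi_1)=\tau-1/\sigma\to1$ and $A'=\tau+1-A\to2$. Since
$\|d_i\|^2=\tau+1$ and $d_i^\top d_{i+1}=-\sqrt\tau$, we get
\[
\Lambda(d_id_i^\top)\doteq A\chi_{i+1}+A'\chi_{i+2},\qquad
\Lambda(d_id_{i+1}^\top+d_{i+1}d_i^\top)\doteq-2\sqrt\tau\,\chi_{i+2},
\]
where $i\le N-3$ in the second formula. Define, in this order,
\begin{gather*}
Y_k=-\frac{d_{k-2}d_{k-1}^\top+d_{k-1}d_{k-2}^\top}{2\sqrt\tau}\quad(3\le k<N),
\qquad Y_2=\frac{d_1d_1^\top-A'Y_3}A,\\
Y_N=\frac{d_{N-2}d_{N-2}^\top-AY_{N-1}}{A'},\qquad
Y_1=\frac{\bar c-\sum_{k=2}^N(\pi_{k-1}-\pi_k)Y_k}{1-\pi_1}.
\end{gather*}
The coefficients in the last sum are nonnegative and add up to $\pi_1\to1/2$.
Therefore $\|Y_k\|_J=\mathcal O(1)$ and $\Lambda(Y_k)\doteq\chi_k$ for all $k$.
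We have $Y_k\in W$ for $k\ge2$. With $Y_{N+1}=0$, the linear map
$Z(y)=\sum_ky_k(Y_k-Y_{k+1})$ takes values in $W+\R\bar c$ and satisfies
\[
\|Z(y)\|_J=\mathcal O(\|y\|_1),\qquad
\|\Lambda(Z(y))-y\|_1=\mathcal O(N\sqrt\xi\,\|y\|_1).
\]

\medskip\noindent\emph{Step 3: solving the equations.}
For $\|y\|_1\le N^{-1/2}$, let $v(y)$ be given by \eqref{eq:ansatz} with
\[
Y=2Y_N-\bar c/\sigma+Z(y).
\]
Steps 1 and 2 give $\|\Gamma(v(y))-y\|_1=\mathcal O(1/N)$. For large $N$, the
continuous map $y\mapsto y-\Gamma(v(y))$ thus sends the ball into itself. At a
fixed point, $\Gamma(v)=0$, $a=1+o(1)$ and $\|B-2Y_N\|_J=o(1)$.

\medskip\noindent\emph{Step 4: the eigenvalues of $v$.}
Up to $o(1)$, the matrix $2Y_N$ equals $\frac12(dg^\top+gd^\top)$ with
$d=d_{N-2}$ and $g=d_{N-2}+d_{N-3}/\sqrt2$. Here $\|d\|^2\to3$,
$\|g\|^2\to5/2$ and $d^\top g\to2$. Hence
\[
\lambda_{\min}(B)\to\tfrac12\bigl(2-\sqrt{15/2}\bigr)>-\tfrac12 .
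\]
The element $v$ has the eigenvalue $\theta+\rho$ on $f_0$ and $-\xi\theta$ on
$u'$. For large $N$, its other eigenvalues lie in $(0,1+\xi/2)$, while
$\theta>1+\xi/2$. So $\theta(v)=\theta$, $\nu(v)<1$, $\lambda_{\max}(v)>1$, and
(a) holds. Condition (b) holds because
$\ip v{uu^\top}=\rho-\theta(\sigma-1)<0$. Lemma \ref{lem:criterion} completes
the proof.
\end{proof}

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(i)] For every $\bar\xi<1$ there is $r_0$ with the following property. If
$\K$ is simple of rank $r\ge r_0$ and $0<\xi\le\bar\xi$, then $\K$ has a
cycling instance if and only if $\xi>\xi_r$. If $\xi\le\xi_r$, the algorithm
rescales only finitely often on every feasible instance.
\item[(ii)] For every $\xi\in(0,1)$ there is $p_0$ such that every product of
at least $p_0$ second-order cones, each of dimension at least $3$, has a
cycling instance.
\end{enumerate}
\end{theorem}
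\begin{proof}
(i) Proposition \ref{prop:finite} covers $\xi\le\xi_r$. If
$\xi_r<\xi\le\xi_{N_0-1}$, then Lemma \ref{lem:tight} applies with some
$N\le r$. If $\xi_{N_0-1}<\xi\le\bar\xi$, apply Lemma \ref{lem:register} to the
seed in $\Sy^{N_0}$. This gives a cycling instance whose rank is at most a
number $r_0$ depending only on $\bar\xi$. In both cases, \eqref{eq:embed}
transfers the instance to $\K$.

(ii) Apply Lemma \ref{lem:register} to a seed in $(\Sy^2)^p$. The resulting
algebra is contained in $(\Sy^2)^{p(n+2)}$, and we again use \eqref{eq:embed}.
\end{proof}

\section{A method that is correct for every $\xi$}\label{sec:repair}

\subsection{Two-sided rescaling}

One might look for another rescaling that increases the determinant and does
preserve the bound $\|x\|_\infty\le1$. In general there is none.

\begin{proposition}
Let $\K=\Sy^r_+$, $1/(r-1)\le\xi<1$, $v=f_0f_0^\top-\xi f_1f_1^\top$ and
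$L=v^\perp$. Suppose that $\|HXH^\top\|_\infty\le1$ for every solution $X$ of
${\rm P}(L)$ with $\|X\|_\infty\le1$. Then $|\det H|\le1$.
\end{proposition}
\begin{proof}
Choose an orthonormal basis $y_1,\dots,y_{r-1}$ of $f_1^\perp$ with
$(y_i^\top f_0)^2=1/(r-1)$. The matrices
$y_iy_i^\top+f_1f_1^\top/(\xi(r-1))$ and $\xi f_0f_0^\top+f_1f_1^\top$ are
limits of such solutions $X$. Hence $\|Hy_i\|\le1$ and $\|Hf_1\|\le1$, and
Hadamard's inequality applies.
\end{proof}

We therefore control the trace, as \cite{LKMT} does for each block. The
negative part of a cut shows where to contract in return for the stretch.

\begin{lemma}\label{lem:twosided}
For a cut $v$ for $L$, define
\[
h(v)=e+\frac{1-\xi}2\Bigl(\frac{c(v)}\xi-w(v)\Bigr),\qquad
\omega=\frac{(1+\xi)^2}{4\xi}>1 .
\]
Then $h(v)\in\inte\K$, $\det h(v)\ge\omega^{\tr c(v)}$, and
$\ip{h(v)}x\le\tr x$ for all $x\in L\cap\K$.
\end{lemma}
\begin{proof}
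The last claim is the first inequality of Lemma \ref{lem:cut}. Put
$q=\tr c(v)$. The element $h(v)$ has $q$ eigenvalues equal to $(1+\xi)/(2\xi)$.
The others are $1-\frac{1-\xi}2w_i$ with $w_i\ge0$ and $\sum_iw_i=1$. They are
positive, and their product is at least $(1+\xi)/2\ge((1+\xi)/2)^q$.
\end{proof}

\subsection{Basic procedure}

There is a second, independent gap in \cite{KY}. The last line of the proof of
Proposition 4.3 there bounds a sum of eigenvalues by the norm $\|\cdot\|_J$,
which requires an additional factor $\sqrt r$. The iteration bounds for the
basic procedures rest on that line, the best of them being
$2\sqrt2\,pr_{\max}/\xi$. We do not decide whether those procedures satisfy
these bounds. Instead, we obtain such a bound for a different procedure from
the following result.

\begin{proposition}[Theorem 6.1 of \cite{KF}]\label{prop:ogmg}
Let $\phi$ be a convex function on a Euclidean space with $1$-Lipschitz
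gradient, and suppose that $\phi(x^0)-\inf\phi\le R^2/2$. For a given $k\ge1$,
the method OGM-G uses $k$ gradient evaluations and returns $x^k$ with
$\|\nabla\phi(x^k)\|^2\le2R^2/(k+1)^2$.
\end{proposition}

\begin{proposition}\label{prop:basic}
With $\lceil2\sqrt2\,r/\xi\rceil$ evaluations of $P_L$, one can find a solution
of ${\rm P}(L)$, a solution of ${\rm D}(L)$, or a cut for $L$.
\end{proposition}
\begin{proof}
On $L$, consider $\phi(x)=\frac12\|(e-x)^+\|_J^2$, which is half the squared
distance from $x$ to $e+\K$. It is convex, its gradient $-P_L\bigl((e-x)^+\bigr)$
is $1$-Lipschitz, and $\phi(0)=r/2$. Apply Proposition \ref{prop:ogmg} with
$x^0=0$, $R^2=r$ and $k+1=\lceil2\sqrt2\,r/\xi\rceil$. Then $y=(e-x^k)^+$
satisfies $\|P_Ly\|_J\le\xi/(2\sqrt r)$.

If $x^k\in\inte\K$, we are done. Otherwise $\lambda_{\max}(y)\ge1$, so
$v=y-P_Ly\in L^\perp$ has $\lambda_{\max}(v)\ge1/2$. Let $c^-$ be the sum of
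the idempotents that belong to negative eigenvalues of $v$. Then
\[
\tr v^-=\ip{c^-}{P_Ly-y}\le\sqrt r\,\|P_Ly\|_J\le\xi/2 .
\]
So $v$ either solves ${\rm D}(L)$ or is a cut.
\end{proof}

\subsection{Main algorithm and its computational cost}

Start with $G=I$ and repeat the following steps.
\begin{enumerate}
\item Apply Proposition \ref{prop:basic} to $GL$. If it gives a solution $x$ of
${\rm P}(GL)$, return $G^{-1}x$. If it gives a solution $v$ of ${\rm D}(GL)$,
return $G^*v$.
\item Otherwise it gives a cut $v$. Replace $G$ by $Q_{h(v)^{1/2}}G$.
\item If $\tr Ge>r/\varepsilon$, report that there is no
$\varepsilon$-feasible solution.
\end{enumerate}
Step 3 is the second test in \eqref{eq:tests}, taken over the whole cone and
with a strict inequality.

\begin{theorem}\label{thm:repair}
For every symmetric cone, every $L$ and all $\xi,\varepsilon\in(0,1)$, this
algorithm gives a correct answer within $r\log(1/\varepsilon)/\log\omega+1$
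iterations. Each iteration evaluates the projection onto the current subspace
at most $\lceil2\sqrt2\,r/\xi\rceil$ times.
\end{theorem}
\begin{proof}
Both $G$ and $G^*$ map $\K$ onto $\K$, so the answers in step 1 are correct. If
$x$ is $\varepsilon$-feasible, then $x\succeq\varepsilon e$. By \eqref{eq:Q}
and Lemma \ref{lem:twosided},
\[
\varepsilon\tr Ge\le\tr Gx\le\tr x\le r ,
\]
so step 3 is correct. After $k$ rescalings,
$\tr Ge\ge r(\det Ge)^{1/r}\ge r\omega^{k/r}$, which gives the bound.
\end{proof}

Compared with the bound stated in \cite{KY}, the denominator $\log(1/\xi)$
becomes $\log\omega$. For $\xi=1/4$ this costs a factor of about $3.1$, and the
factor tends to $1$ as $\xi\to0$. For fixed $\xi$, each call of the basic
procedure takes $\mathcal O(r)$ projections. The accelerated basic procedures
of \cite{PS} and \cite{LKMT} take $\mathcal O(r^2)$ and
$\mathcal O(p^{3/2}r_{\max})$ projections, respectively. For a product of $p$
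second-order cones, the better of these bounds is $\mathcal O(p^{3/2})$ and
ours is $\mathcal O(p)$. This comparison concerns these variants of Chubanov's
method only; we claim no gain over projective or interior-point methods.

\section{Concluding remarks}\label{sec:conclusion}

Outside the orthant, the parameter $\xi$ of \cite{KY} affects correctness as
well as speed. On a simple cone of large rank $r$, with $\xi$ bounded away from
$1$, cycling is excluded only for $\xi\le\xi_r\sim2^{-r}$. Solutions of
${\rm P}(L)$ or ${\rm D}(L)$ returned by the original method remain valid, but
a report that no $\varepsilon$-feasible solution exists cannot be relied on. An
implementation can be corrected by adopting steps 2 and 3 above, whose analysis
applies to cuts from any basic procedure.

We have not estimated $r_0$ in Theorem \ref{thm:main}, and we have not
determined the exact threshold for non-simple cones. We have also run no
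numerical experiments, so it remains to be seen whether the two-sided rescaling
keeps the practical advantage reported in \cite{KY}.

\end{document}
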